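# DOMINATION STRUCTURES WITHOUT REGRET: CLASSIFICATION AND VARIATIONAL PRINCIPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable domination structure judges each move twice: before it is made (efficiency) and afterwards (nondomination). We ask for which structures the two judgments always agree. With two objectives, such a structure is constant. With three objectives, these structures correspond bijectively to compact convex sets of skew-affine scalarizations. With four objectives this representation fails by an arbitrarily large factor, and with ten there may be no compatible skew-affine scalarization at all. The nonconstant structures are never transitive and may have cycles. Nevertheless, for finitely many objectives they satisfy an Ekeland-type principle for convex problems in reflexive spaces. This principle fails in every nonreflexive Banach space.

## 1. Introduction

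Variable domination structures, introduced by Yu [19], model decision makers whose trade-offs depend on their current position; see the monograph [12]. Such a structure generates two binary relations, since a move can be judged by the cone at either of its ends. Bao, Mordukhovich, Soubeyran and Tammer [4] interpret these relations as *ex ante* and *ex post* preferences and prove a variational principle for each. They observe that the relations differ in general and agree for constant structures.

This paper is devoted to the converse question: *must an agent who never regrets having moved, or having stayed, have constant preferences?* The answer depends on the number of objectives. More precisely, it is governed by the codimension of the span of the intersection of all the domination cones.

The paper is organized as follows. Section 2 defines *regret-free* structures and shows that they are exactly those for which efficient and nondominated solutions, or ex ante and ex post traps, always coincide. Section 3 reviews the closest known results, which concern half-spaces, Grassmann cones, and transitive structures.

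Section 4 contains the main result, the *classification* in Theorem 4.3. It holds in Banach spaces and needs no continuity assumption, because Lipschitz continuity turns out to be automatic.

Section 5 establishes *variational principles* in which convexity takes the place of transitivity, and shows that convexity and reflexivity cannot be dropped. It also shows that one half of the no-regret property is necessary and sufficient for the existence of weak ex ante traps in compact convex problems. Section 6 discusses the behavioral meaning of the results.

## 2. Solution Concepts and Regret-Free Domination Structures

Throughout, $Y$ is a real Banach space and $k\in Y\setminus\{0\}$. A *domination structure* is a mapping $\mathcal D:Y\rightrightarrows Y$ such that every $\mathcal D(y)$ is a closed convex cone with $\mathcal D(y)\ne Y$ and $k\in\operatorname{int}\mathcal D(y)$. We put
$$\Theta:=\bigcap_{y\in Y}\mathcal D(y),\qquad L:=\Theta-\Theta,\qquad r:=\operatorname{codim}L,$$
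and call $r$ the *rank* of $\mathcal D$. Since $k\in L$, we have $r\le\dim Y-1$.

As in [9], we use the Gerstewitz function with a variable cone,
$$\varphi(y,d):=\inf\{t\in\mathbb R\mid d\in tk-\mathcal D(y)\}.$$
By [15, Section 2.3], $\varphi(y,\cdot)$ is finite, continuous and sublinear, $\varphi(y,d+tk)=\varphi(y,d)+t$, and
$$\varphi(y,d)\le t\iff tk-d\in\mathcal D(y),\qquad \varphi(y,d)<t\iff tk-d\in\operatorname{int}\mathcal D(y).\tag{1}$$
Conversely, every family of continuous sublinear functions with this translation property defines a domination structure through (1).

**Definition 2.1 (binary relations and absence of regret).** Write $v\le_E y$ if $y-v\in\mathcal D(y)$, and $v\le_N y$ if $y-v\in\mathcal D(v)$. The structure $\mathcal D$ is *regret-free* if these relations coincide on $Y$.

Recall that $\bar x$ is an *efficient* (respectively, *nondominated*) solution of $f:X\to Y$ if no value $f(x)\ne f(\bar x)$ satisfies $f(x)\le_E f(\bar x)$ (respectively, $f(x)\le_N f(\bar x)$).

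A *problem* consists of a quasimetric space $(X,q)$ with $q(x,u)>0$ for $x\ne u$, a mapping $f:X\to Y$, a starting point $x_0\in X$, and a number $\lambda>0$. With $B(x,u):=f(x)-f(u)-\lambda q(x,u)k$, the sets of ex ante and ex post *worthwhile moves* are
$$W_E(x):=\{u\mid B(x,u)\in\mathcal D(f(x))\},\qquad W_N(x):=\{u\mid B(x,u)\in\mathcal D(f(u))\}.$$
Replacing the cones by their interiors gives the sets $W_E^\circ(x)$ and $W_N^\circ(x)$ of *strictly worthwhile* moves.

**Definition 2.2 (variational traps).** A point $x_*\in W_E(x_0)$ is an *ex ante trap* if $W_E(x_*)=\{x_*\}$, and a *weak ex ante trap* if $W_E^\circ(x_*)=\emptyset$. *Ex post traps* and *weak ex post traps* are defined in the same way from $W_N$.

In [4] one has $\lambda=\sqrt\varepsilon$, and the ex ante cone is first frozen at $f(x_0)$. The ex ante notion above is the conclusion obtained there under the inclusion (E5). Weak traps correspond to the nonstrict form of Ekeland's inequality.

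**Proposition 2.3 (characterizations of regret-free structures).** *The following are equivalent:*

- **(a)** *$\mathcal D$ is regret-free.*
- **(b)** *Every mapping into $Y$ has the same efficient and nondominated solutions.*
- **(c)** *Every problem has the same ex ante and ex post traps.*
- **(d)** *The function $\varphi$ is invariant along lines:*
$$\varphi(y+td,d)=\varphi(y,d)\quad\text{for all }y,d\in Y,\ t\in\mathbb R.\tag{2}$$

*In this case $W_E=W_N$, $W_E^\circ=W_N^\circ$, and $\mathcal D(y+l)=\mathcal D(y)$ for all $y\in Y$ and $l\in L$.*

**Proof.** Clearly (a) implies (b), and the converse follows by taking $X=\{y,v\}$ with $f$ the inclusion. By (1), assertion (d) implies (a), $W_E=W_N$, $W^\circ_E=W^\circ_N$, and hence (c).

Applied to the same two-point problems, (c) says that $y-v-tk\in\mathcal D(y)$ if and only if $y-v-tk\in\mathcal D(v)$, for every $t>0$. Hence $y-v\in\operatorname{int}\mathcal D(y)$ if and only if $y-v\in\operatorname{int}\mathcal D(v)$. Put $\mathcal C:=\mathcal D$ under (a) and $\mathcal C:=\operatorname{int}\mathcal D$ under (c). In both cases, positive homogeneity gives
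$$d\in\mathcal C(y)\iff d\in\mathcal C(y+td)\qquad(t\in\mathbb R).\tag{3}$$

It remains to derive (d) and the invariance under $L$ from (3). Take $p\in\Theta$, $d\in\mathcal C(y)$ and $n\ge1$. Then $d$ belongs to $\mathcal C(y\mp nd)$, and therefore so does $d+p/n$. Applying (3) to the latter vector gives $d+p/n\in\mathcal C(y\pm p)$. Letting $n\to\infty$ and taking closures, we get $\mathcal D(y)\subseteq\mathcal D(y\pm p)$ for all $y$. Thus $\mathcal D$ is invariant under $L$.

Since $k\in L$, relation (3) now shows that $sk-d\in\mathcal C(y)$ if and only if
$$sk-d\in\mathcal C\big(y-t(sk-d)\big)=\mathcal C(y+td).$$
By (1), this is (2). □

**Example 2.4 (a regret-free structure with cycles).** Let $Y=\mathbb R^3$, $k=(0,0,1)$, and
$$\varphi(y,d):=d_3+\sqrt{d_1^2+d_2^2}+y_1d_2-y_2d_1 .$$
This function satisfies (2), and its cones are pointed and elliptic. Inscribe an equilateral triangle in the circle of radius $R$ about the origin of the plane $y_3=0$. Each clockwise edge from $y$ to $v$ has $\varphi(y,v-y)=\sqrt3R(1-R/2)$. For $R>2$, the agent therefore strictly approves every step of a cycle, both before and after making it.

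## 3. Overview of Known Results

**Half-spaces.** Bianchi, Hadjisavvas and Schaible [5] proved that $T:\mathbb R^n\to\mathbb R^n$ and $-T$ are both pseudomonotone exactly when $T(y)=g(y)(a+Sy)$ with $g>0$ and $S$ skew-symmetric. This settles our question in finite dimensions when every $\mathcal D(y)$ is a half-space. The same form underlies Fishburn's skew-symmetric bilinear utility [14]. These results do not cover the pointed cones of vector optimization.

**Grassmann cones.** By (2), $\varphi$ is a function of the Plücker coordinates $(d,y\wedge d)$ of a line, and it is convex on the lines through each point. This is weak convexity on a Grassmann cone, as studied by Busemann, Ewald and Shephard [7]. Such functions need not have convex extensions, already for bivectors in $\mathbb R^4$; see also [6, 10].

The mere failure of representability in Theorem 4.3(ii) is an instance of this known phenomenon. The examples known to us are nonnegative area integrands, which have zero as a linear minorant. We have not found in the literature the unbounded gap of Theorem 4.3(ii), or the absence of all linear minorants in Theorem 4.3(iii). The device of using a linear piece on only one connected component is familiar from rank-one convexity; cf. Šverák [18].

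**Variational principles.** The principles in [1, 3, 4] whose conclusions are stated in terms of $\mathcal D$ assume transitivity or inclusions between the cones; see (A3), (E5) and (F3) in [4]. In Example 2.4, no cone contains a different one. The principles in [1, Theorem 4.7] and [11, Theorem 3.1] draw their conclusions for an auxiliary scalar function. Those for bifunctions in [2, 8] assume cyclic antimonotonicity, which excludes strictly improving cycles.

The idea of replacing transitivity by convexity goes back to Sonnenschein [17]. We use the following two classical theorems.

**Theorem 3.1 (Ky Fan [13]).** *Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $F:C\times C\to\mathbb R$ be lower semicontinuous in its first variable, concave in its second, and zero on the diagonal. Then some $x_*\in C$ satisfies $F(x_*,u)\le0$ for all $u\in C$.*

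**Theorem 3.2 (James [16]).** *Every nonreflexive Banach space has a continuous linear functional that does not attain its norm.*

## 4. Classification of Regret-Free Domination Structures

Call $p\in Y$ a *period* of $\mathcal D$ if $\mathcal D(y+p)=\mathcal D(y)$ for all $y$.

**Theorem 4.1 (automatic regularity and rigidity).** *Let $\mathcal D$ be regret-free. Then:*

- **(i)** *Each function $\varphi(\cdot,d)$ is convex, and there is $M\ge0$ such that*
$$|\varphi(y,d)-\varphi(v,d)|\le M\|y-v\|\,\|d\|\quad\text{for all }y,v,d\in Y.$$
- **(ii)** *$L$ is closed and is the set of all periods of $\mathcal D$.*
- **(iii)** *$\mathcal D$ is constant if and only if $r\le1$, and also if and only if $\le_E$ is transitive.*

**Proof.** We proceed in four steps.

**Claim 1:** *$\varphi(\cdot,d)$ is convex.* Let $y=\theta_1y_1+\theta_2y_2$ be a convex combination. Put $c:=y-nd$ and $d_j:=(y_j-c)/n$. Then $d=\theta_1d_1+\theta_2d_2$, and (2) gives
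$$\varphi(y,d)=\varphi(c,d)\le\sum_j\theta_j\varphi(c,d_j)=\sum_j\theta_j\varphi(y_j,d_j).$$
The claim follows because $d_j\to d$ as $n\to\infty$.

**Claim 2:** *The estimate in (i) holds.* By sublinearity and (2),
$$\varphi(y,d)\le\varphi(y,d-y)+\varphi(y,y)=\varphi(d,d-y)+\varphi(0,y).$$
For fixed $d$, the right side grows at most linearly in $\|y\|$. The lower semicontinuous sublinear function
$$d\mapsto\sup_{y\in Y}\frac{\varphi(y,d)}{1+\|y\|}$$
is therefore finite, and it is continuous by Baire's theorem. So $\varphi(y,d)\le M(1+\|y\|)\|d\|$ for some $M$. Claim 1 now yields
$$\varphi(y,d)-\varphi(v,d)\le\limsup_{n\to\infty}\frac{\varphi(v+n(y-v),d)-\varphi(v,d)}n\le M\|y-v\|\,\|d\|.$$

**Claim 3:** *Assertion (ii) holds, and $\varphi(y,p)=\varphi(0,p)$ for $p\in L$.* Elements of $L$ are periods by Proposition 2.3. Conversely, let $p$ be a period. A convex periodic function on $\mathbb R$ is constant, so all real multiples of $p$ are periods. Hence
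$$\varphi(y,p+y/n)=\varphi(-np,p+y/n)=\varphi(0,p+y/n).$$
In the limit, $\varphi(y,p)=\varphi(0,p)$ for all $y$. By (1) we get $\varphi(0,p)k-p\in\Theta$, so $p\in L$. The set of periods is closed by (i).

**Claim 4:** *Assertion (iii) holds.* A constant structure is transitive and has rank $0$. Suppose that $r\le1$. For $d\notin L$, the line $y+\mathbb Rd$ meets $L$, so $\varphi(y,d)=\varphi(0,d)$. Together with Claim 3, this shows that $\mathcal D$ is constant.

Finally, if $\mathcal D$ is not constant, there are $y_0,y_1$ and $d\in\operatorname{int}\mathcal D(y_1)\setminus\mathcal D(y_0)$. Subtract from $y_1$ a large positive multiple of the period $k$, and then put $y_2:=y_1-nd$ with $n$ large. This gives
$$y_0-y_1\in\operatorname{int}\mathcal D(y_0),\qquad y_1-y_2\in\operatorname{int}\mathcal D(y_1),\qquad y_0-y_2\notin\mathcal D(y_0),\tag{4}$$
so $\le_E$ is not transitive. □

In particular, a regret-free structure is constant if $\dim Y\le2$, or if $Y=\mathbb R^m$ and all its cones contain $\mathbb R^m_+$.

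**Definition 4.2 (skew-affine scalarizations).** A *skew-affine scalarization* is a function
$$\ell(y,d)=a(d)+\omega(y,d),$$
where $a\in Y^*$, $a(k)=1$, and $\omega$ is a continuous skew-symmetric bilinear form with $\omega(\cdot,k)=0$. It is *compatible* with $\mathcal D$ if $\ell(y,d)\ge0$ whenever $d\in\mathcal D(y)$, or equivalently if $\ell\le\varphi$.

Let $\widehat\varphi$ be the supremum of the compatible scalarizations. The structure $\mathcal D$ is *representable* if $\widehat\varphi=\varphi$. This means that one family of inequalities $\ell(y,d)\ge0$ defines all the cones $\mathcal D(y)$.

Every representable structure satisfies (2). The main theorem determines how far the converse holds.

**Theorem 4.3 (classification of regret-free structures).**

**(i)** *Let $\pi:Y\to\mathbb R^2$ be a continuous linear surjection with $\pi k=0$. The formula*
$$\varphi(y,d)=\max_{(a,c)\in K}\big[a(d)+c\det(\pi y,\pi d)\big]\tag{5}$$
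*gives a bijection between the nonempty weak-star compact convex sets $K\subseteq\{(a,c)\in Y^*\times\mathbb R\mid a(k)=1\}$ and the regret-free structures with $\ker\pi\subseteq L$. Thus every regret-free structure of rank $2$ is representable, and (5) lists all regret-free structures when $\dim Y=3$.*

**(ii)** *If $\dim Y\ge4$, then for every $\delta\in(0,1)$ there is a regret-free structure of rank $3$ with pointed cones such that $\widehat\varphi$ is finite and, for some $y$ and $d$,*
$$\widehat\varphi(y,d)+\widehat\varphi(y,-d)<\delta\,\big[\varphi(y,d)+\varphi(y,-d)\big].$$

**(iii)** *If $\dim Y\ge10$, there is a regret-free structure with pointed cones that has no compatible skew-affine scalarization.*

**Proof.** We split the proof into six claims.

**Claim 1:** *Assertion (i) holds.* Formula (5) defines a structure that satisfies (2), and $\ker\pi\subseteq L$ by Theorem 4.1(ii). The pairs $(d,\det(\pi y,\pi d))$ cover the dense open set
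$$U:=\{(d,s)\in Y\times\mathbb R\mid\pi d\ne0\}.$$
Hence $\varphi$ determines the support function of $K$, and so it determines $K$.

Conversely, let $\mathcal D$ be regret-free with $\ker\pi\subseteq L$. For $(d,s)\in U$, put
$$\Phi(d,s):=\varphi(y,d),\quad\text{where }\det(\pi y,\pi d)=s.$$
Two admissible points $y$ differ by an element of $\ker\pi+\mathbb Rd$, so $\Phi$ is well defined and positively homogeneous. Using a linear right inverse of $\pi$, we can choose $y$ continuously in $(d,s)$, with $\|y\|\le C_0|s|/|\pi d|$. By Theorem 4.1(i), $\Phi$ is continuous on $U$.

Let $\xi_j=(d_j,s_j)$ for $j=1,2$. If $\pi d_1$ and $\pi d_2$ are linearly independent, a single point $y$ is admissible for both $\xi_1$ and $\xi_2$. Thus
$$\Phi(\xi_1+\xi_2)\le\Phi(\xi_1)+\Phi(\xi_2).$$
By continuity, this holds whenever $\xi_1,\xi_2,\xi_1+\xi_2\in U$.

Fix $e\in Y$ with $|\pi e|\ge\|\pi\|+1$. For $(d,s)\in U$ with $\|d\|+|s|\le1$, we have $|\pi(d+e)|\ge1$, and so
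$$\Phi(d,s)\le\Phi(d+e,s)+\Phi(-e,0)\le C_1$$
with a constant $C_1$. By homogeneity and subadditivity, $\Phi(\xi)-\Phi(\xi')\le C_1\|\xi-\xi'\|$ whenever $\xi,\xi',\xi-\xi'\in U$. By continuity this holds for all $\xi,\xi'\in U$.

Consequently, $\Phi$ extends to a continuous sublinear function on $Y\times\mathbb R$, and $\Phi(\pm k,0)=\pm1$. The Hahn–Banach theorem gives (5) with $K:=\partial\Phi(0)$.

**Claim 2:** *Finite-dimensional examples can be lifted to $Y$.* Let $Z$ be a finite-dimensional space with $\dim Z<\dim Y$. Let $h:Z\times Z\to\mathbb R$ be sublinear in its second variable and satisfy $h(z+tw,w)=h(z,w)$.

Choose $\tau\in Y^*$ with $\tau(k)=1$, identify $Z$ with a subspace of $\ker\tau$, and choose a continuous projection $P$ onto $Z$ with $Pk=0$. For $\eta>0$, put
$$\varphi(y,d):=\tau(d)+h(Py,Pd)+\eta\|d-\tau(d)k\|.\tag{6}$$
This function defines a structure satisfying (2). All elements of $\ker P$ are periods, so $r\le\dim Z$. If $\varphi(y,\pm d)\le0$, adding the two inequalities gives $d\in\mathbb Rk$, and then $d=0$. Thus the cones are pointed. On $Z\times Z$ we have $\varphi(z,w)=h(z,w)+\eta\|w\|$.

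**Claim 3:** *Assertion (ii) holds.* Take $Z=\mathbb R^3$ with the Euclidean norm $|\cdot|$, let $J:=\operatorname{diag}(1,1,-1)$, and put
$$\nu(z,w):=|z\times w-Jw|,\qquad h(z,w):=\begin{cases}\max\{\nu(z,w),w_1\}&\text{if }w_3>0,\\ \nu(z,w)&\text{if }w_3\le0.\end{cases}$$
Clearly $h(z+tw,w)=h(z,w)$.

If $w_3=0$, then $Jw=w$ is orthogonal to $z\times w$, so $\nu(z,w)\ge|w|\ge w_1$. For fixed $z$, the convex set $\{w\mid w_1>\nu(z,w)\}$ therefore lies strictly on one side of the plane $w_3=0$. According to the side, $h(z,\cdot)$ equals either $\max\{\nu(z,\cdot),w_1\}$ everywhere or $\nu(z,\cdot)$ everywhere. In both cases it is sublinear, so Claim 2 applies. Since $h\ge0$, the scalarization $\tau$ is compatible, and $\widehat\varphi$ is finite.

Consider the lines of one ruling of a hyperboloid, given by
$$z(\theta):=(-\sin\theta,\cos\theta,0),\qquad w(\theta):=(\cos\theta,\sin\theta,1).$$
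They satisfy $z(\theta)\times w(\theta)=Jw(\theta)$. Hence $h(z(0),w(0))=1$, while $h(z(\theta),\pm w(\theta))=0$ for $\theta=\pi/2,\pi,3\pi/2$.

On $Z\times Z$, a compatible scalarization has the form $\ell(z,w)=\langle\alpha,w\rangle+\langle\beta,z\times w\rangle$. Thus
$$\ell(z(\theta),w(\theta))=\langle\alpha+J\beta,w(\theta)\rangle.$$
At the three angles above, this number has modulus at most $\eta\kappa$, where $\kappa:=\max_\theta\|w(\theta)\|$. Since
$$w(0)=w(\pi/2)-w(\pi)+w(3\pi/2),$$
we get $|\ell(z(0),w(0))|\le3\eta\kappa$.

At $(y,d)=(z(0),w(0))$, the left side of the inequality in (ii) is therefore at most $6\eta\kappa$, and the bracket on the right is at least $1$. It suffices to take $6\eta\kappa<\delta$. The structure is not representable, so its rank is exactly $3$ by (i) and Theorem 4.1(iii).

We turn to (iii). Regard $\mathbb C^5$ as a real vector space, with complex coordinates indexed modulo $5$. Let $\mathcal G$ be the set of nonzero simple bivectors in its real exterior square. Define real-linear maps on the exterior square by
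$$H_{ab}(x\wedge u):=\tfrac i2(x_a\bar u_b-u_a\bar x_b),\qquad A_{ab}(x\wedge u):=x_au_b-u_ax_b .$$
Their real and imaginary parts span all real $2$-forms, so the matrices $H$ and $A$ determine a bivector. The diagonal entries of $H$ are real, and $H(x\wedge ix)=xx^*$, $A(x\wedge ix)=0$.

Let $(e_j)$ be the standard basis and let $\hat e_j:=5^{-1/2}(e^{2\pi iaj/5})_a$ be the Fourier basis. Put $\xi_j:=e_j\wedge ie_j$ and $\zeta_j:=\hat e_j\wedge i\hat e_j$. Then
$$\sum_j\xi_j=\sum_j\zeta_j,\tag{7}$$
because both sides have $H=I$ and $A=0$.

Consider the finitely many quantities
$$A_{ab}\quad\text{and}\quad H_{ab}-H_{a+s,b+s}\qquad(a\ne b,\ s\ne0).\tag{8}$$
They vanish at every $\xi_j$, where $H$ is diagonal, and at every $\zeta_j$, where $H$ is circulant. Let $\nu_j$ be the largest modulus of those quantities (8) in which the index $j$ does not occur. Each $\nu_j$ is a seminorm. Every quantity (8) involves at most four of the five indices, so $\nu:=\max_j\nu_j$ is the largest modulus of all of them.

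**Claim 4:** *The points $\xi_j$ have open conic neighborhoods $U_j$ in $\mathcal G$, with disjoint closures in $\mathcal G$, such that $\nu_j<\nu$ on the relative boundary $\partial U_j$.*

Use the standard chart of the oriented Grassmannian at $\xi_j$:
$$\xi=(e_j+\alpha)\wedge(ie_j+\beta),\qquad \alpha,\beta\in\mathbb C^5,\quad\alpha_j=\beta_j=0.$$
Put $\rho^2:=|\alpha|^2+|\beta|^2$. For $a,b\ne j$, the entries $H_{ab}$ and $A_{ab}$ are $O(\rho^2)$. Hence $\nu_j(\xi)=O(\rho^2)$. On the other hand,
$$H_{aj}=\tfrac12(\alpha_a-i\beta_a),\qquad A_{aj}=i(\alpha_a+i\beta_a)\qquad(a\ne j).$$
One of these entries has modulus at least $c_0\rho$, with an absolute constant $c_0>0$. For $s\notin\{0,j-a\}$ we have $H_{aj}-H_{a+s,j+s}=H_{aj}+O(\rho^2)$. Thus $\nu(\xi)\ge c_0\rho-O(\rho^2)$.

For a sufficiently small $\rho_0>0$, we may therefore let $U_j$ consist of the positive multiples of those $\xi$ with $\rho<\rho_0$.

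**Claim 5:** *There is a positively homogeneous function $\Phi$ on $\mathcal G$ that agrees near each point with a sublinear function on the exterior square, and that satisfies $\Phi(\xi_j)=-1$ and $\Phi(-\zeta_j)=0$ for all $j$.*

Consider the sublinear functions
$$\Psi_j:=5H_{jj}-\operatorname{tr}H+\Lambda\nu_j .$$
The unit bivectors in $\partial U_j$ form a compact set. By Claim 4, we can thus fix $\Lambda>0$ so large that $\Psi_j<\max_p\Psi_p$ on $\partial U_j$ for every $j$. Define
$$\Phi:=\max_{p\ne j}\Psi_p\ \text{ on }U_j,\qquad \Phi:=\max_p\Psi_p\ \text{ on }\mathcal G\setminus\bigcup_jU_j .$$
The two formulas agree in a neighborhood of $\partial U_j$, which gives the required local property. Finally, $\Psi_p(\xi_j)=-1$ for $p\ne j$, and $\Psi_p(-\zeta_j)=0$ for all $p$.

**Claim 6:** *Assertion (iii) holds.* Choose a real hyperplane $Z\subset\mathbb C^5$ through the origin that contains none of the vectors $e_j,\hat e_j$, and a vector $c\notin Z$. Set $\Phi(0):=0$ and
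$$h(z,w):=\Phi\big((c+z)\wedge w\big)\qquad(z,w\in Z).$$
Then $h(z+tw,w)=h(z,w)$. The function $h(z,\cdot)$ is continuous, positively homogeneous, and locally convex on $Z\setminus\{0\}$. It is therefore convex on every segment avoiding $0$, and by approximation on every segment. Since $\dim Z=9$, Claim 2 applies.

The plane of each of the ten bivectors $\xi_j,-\zeta_j$ meets $c+Z$, and meets $Z$ in a line. So these bivectors can be written as $(c+z_p)\wedge w_p$ with $z_p,w_p\in Z$, $p=1,\dots,10$. By (7),
$$\sum_pw_p=0,\qquad\sum_pz_p\wedge w_p=0 .$$
Every skew-affine scalarization therefore satisfies $\sum_p\ell(z_p,w_p)=0$. For the function (6), however,
$$\sum_p\varphi(z_p,w_p)=-5+\eta\sum_p\|w_p\|<0$$
when $\eta$ is small. Hence no skew-affine scalarization satisfies $\ell\le\varphi$. □

**Comment 4.4.** **(a)** A regret-free relation is complete exactly when all its cones are half-spaces. In that case $\varphi(\cdot,d)$ and $-\varphi(\cdot,d)=\varphi(\cdot,-d)$ are both convex by Theorem 4.1, so (2) makes $\varphi$ itself skew-affine, in agreement with [5]. Theorem 4.3(iii) thus gives a regret-free preference that is not contained in any complete regret-free one.

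**(b)** The dimensions three and four in (i) and (ii) are exact. We do not know the least dimension in which (iii) holds; it lies between four and ten.

**(c)** The proofs use the agreement of the two relations on the whole space $Y$. We make no claim about agreement on a proper subset.

## 5. Variational Principles without Transitivity

Call a problem *convex* if:

- $X$ is a closed convex subset of a Banach space $V$;
- each function $q(x,\cdot)$ is convex and continuous;
- $f$ is continuous, and $\theta f(x)+(1-\theta)f(u)-f(\theta x+(1-\theta)u)\in\Theta$ for all $x,u\in X$ and $\theta\in[0,1]$.

For such a problem, the function
$$G(x,u):=\varphi\big(f(x),f(u)-f(x_0)\big)+\lambda q(x_0,u)$$
is convex and continuous in $u$.

**Lemma 5.1 (points that are optimal from their own viewpoint).** *If $x_*$ minimizes $G(x_*,\cdot)$ on $X$, then $x_*\in W_N(x_0)$ and $W_E^\circ(x_*)=\emptyset$. If it is the only minimizer, then $W_E(x_*)=\{x_*\}$.*

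**Proof.** We have $G(x_*,x_*)\le G(x_*,x_0)=0$. Sublinearity and the triangle inequality give
$$0\le G(x_*,u)-G(x_*,x_*)\le\varphi\big(f(x_*),f(u)-f(x_*)\big)+\lambda q(x_*,u).$$
All the assertions now follow from (1). □

**Theorem 5.2 (variational principle for regret-free structures).** *Let $\varepsilon\ge0$, and assume:*

- **(H1)** (domination condition) *$\mathcal D$ is regret-free and has finite rank.*
- **(H2)** (convexity condition) *The problem is convex and $V$ is reflexive.*
- **(H3)** (boundedness condition) *The set $\{u\in X\mid q(x_0,u)\le\varepsilon/\lambda\}$ is norm bounded, and $x_0$ is $\varepsilon k$-efficient, i.e.,*
$$f(x_0)-f(u)-\varepsilon k\notin\mathcal D(f(x_0))\setminus\{0\}\quad\text{for all }u\in X.$$

*Then there is $x_*\in X$ such that:*

- **(i)** $f(x_0)-f(x_*)-\lambda q(x_0,x_*)k\in\mathcal D(f(x_0))\cap\mathcal D(f(x_*))$.
- **(ii)** $f(x_*)-f(u)-\lambda q(x_*,u)k\notin\operatorname{int}\mathcal D(f(x_*))\cup\operatorname{int}\mathcal D(f(u))$ *for all $u\in X$.*
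- **(iii)** $q(x_0,x_*)\le\varepsilon/\lambda$.

**Proof.** By (H3) and (1), $\varphi(f(x_0),f(u)-f(x_0))\ge-\varepsilon$ for all $u$. So every $u\in W_E(x_0)$ satisfies $q(x_0,u)\le\varepsilon/\lambda$, and $W_E(x_0)$ lies in an open ball of $V$. Let $C$ be the intersection of $X$ with the closure of this ball. It is convex and weakly compact.

The composition of $f$ with the quotient map $Y\to Y/L$ is continuous and affine, because $\Theta\subseteq L$. Since $Y/L$ is finite-dimensional, this composition is weakly continuous on $C$. By Theorem 4.1, each function $G(\cdot,u)$ is then weakly continuous on $C$. Moreover, (2) gives $G(x,x)=G(x_0,x)$, which is weakly lower semicontinuous in $x$.

Theorem 3.1, applied to $F(x,u):=G(x,x)-G(x,u)$, gives a point $x_*\in C$ that minimizes $G(x_*,\cdot)$ on $C$. Since
$$G(x_0,x_*)=G(x_*,x_*)\le G(x_*,x_0)=0,$$
we have $x_*\in W_E(x_0)$. This gives (iii) and places $x_*$ in the open ball. By convexity, $x_*$ minimizes $G(x_*,\cdot)$ on all of $X$. Lemma 5.1 and Proposition 2.3 now give (i) and (ii). □

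Thus $x_*$ is a weak trap both ex ante and ex post. By Lemma 5.1, it is a trap in both senses when the functions $G(x,\cdot)$ are strictly convex.

The classical Ekeland principle needs only completeness of the decision space. The next theorem shows that the present one characterizes reflexivity.

**Theorem 5.3 (sharpness of the variational principle).**

- **(i)** *Every nonconstant regret-free structure admits a three-point problem with no weak trap.*
- **(ii)** *For the structure of Example 2.4, every nonreflexive Banach space $V$ carries a convex problem that satisfies (H3) and has no weak trap. One can take $f$ linear and $q$ the norm distance.*
- **(iii)** *The point $x_*$ in Theorem 5.2 cannot always be chosen to be a trap, even for $V=\mathbb R^2$.*

**Proof.** (i) Take $X=\{y_0,y_1,y_2\}$ from (4), with $f$ the inclusion, $q$ the discrete metric, $x_0=y_0$, and $\lambda$ small. Then $y_1\in W_E^\circ(y_0)$ and $y_2\in W_E^\circ(y_1)$, but $y_2\notin W_E(y_0)$.

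(ii) By Theorem 3.2, some $g_1\in V^*$ of norm one does not attain its norm. Choose $u_n$ with $g_1(u_n)=1$ and $\|u_n\|\to1$. Choose also $e\in\ker g_1$ with $\|e\|=1/2$, and $g_2\in V^*$ with $g_2(e)=1$.

After passing to a subsequence and subtracting a multiple of $g_1$ from $g_2$, we may assume that $g_2(u_n)\to0$. Replace $u_n$ by $u_n-g_2(u_n)e$. The operator $T:=(g_1,g_2)$ then satisfies
$$Tu_n=(1,0),\qquad\|u_n\|\to1,\qquad Te=(0,1).$$
Take
$$X:=T^{-1}([0,3]\times[0,1]),\qquad f:=(g_1,\,g_2,\,-2g_1-g_2),\qquad x_0:=0,\qquad\lambda:=1.$$
Since $f(X)$ is bounded, (H3) holds for large $\varepsilon$.

The move from $x$ to $x+w$ is worthwhile exactly when $\psi(x,w)\le0$, and strictly worthwhile exactly when $\psi(x,w)<0$, where
$$\psi(x,w):=\big[\|w\|+|Tw|-2g_1(w)\big]+(g_1(x)-1)g_2(w)-g_2(x)g_1(w).$$
The bracket is positive for $w\ne0$, because $g_1(w)<\|w\|$ and $g_1(w)\le|Tw|$. Hence every nonzero $x\in W_E(0)$ has $g_2(x)>0$.

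As $\psi(x,\cdot)$ is positively homogeneous, it suffices to find at each $x\in W_E(0)$ a feasible direction $w$ with $\psi(x,w)<0$. There are three cases.

- If $x=0$, then $\limsup_n\psi(0,u_n+e/2)\le\sqrt5/2-5/4<0$.
- If $g_2(x)>0$ and $g_1(x)<3$, then $\psi(x,u_n)\to-g_2(x)<0$.
- If $g_2(x)>0$ and $g_1(x)=3$, then $\psi(x,-e)=-1/2$.

In each case a short step in the indicated direction stays in $X$. So there is no weak trap.

(iii) Use the same structure with $X=[0,3]\times[-1,0]$, the Euclidean distance, $f(x)=(x_1,x_2,-2x_1)$, the starting point $0$, and $\lambda=1$. Now
$$\psi(x,w)=2|w|-2w_1+x_1w_2-x_2w_1,$$
so $W_E(0)=[0,3]\times\{0\}$ and $0$ is not a trap. At $(t,0)$ with $0<t<3$, the feasible direction $(1,-t/2)$ has $\psi\le-t^2/4$. At $(3,0)$, the feasible direction $(0,-1)$ has $\psi=-1$. □

Our last result concerns arbitrary continuous structures. It shows that a no-regret condition is forced by the variational principle itself.

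**Theorem 5.4 (characterization of the ex ante principle).** *Let $\mathcal D$ be a domination structure for which $\varphi$ is jointly continuous. The following are equivalent:*

- **(a)** *Every convex problem with compact $X$ has a weak ex ante trap.*
- **(b)** *Every such problem has a point that is both a weak ex ante and a weak ex post trap.*
- **(c)** *For all $y,v\in Y$ and $t>0$, the inclusion $y-v-tk\in\mathcal D(v)$ implies $y-v-tk\in\mathcal D(y)$.*

**Proof.** Condition (c) gives $W_N\subseteq W_E$. By slightly increasing $t$, it also gives $W_N^\circ\subseteq W_E^\circ$. Applying Theorem 3.1 to $G(x,x)-G(x,u)$ and then Lemma 5.1, we obtain (b). Clearly (b) implies (a).

Suppose that (c) fails for $y,v,t$. For $x\in[0,1]$, put
$$f(x):=y+x(v-y),\qquad s(x):=-\varphi(f(x),v-y).$$
Then $s$ is continuous and $s(0)<t\le s(1)$. Choose $\sigma$ with $\max\{s(0),0\}<\sigma<t$, and let $x_0<1$ be the last point at which $s=\sigma$.

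On $X:=[x_0,1]$, the function $\mu(x):=\min_{[x,1]}s$ is continuous and nondecreasing, and $\mu(x)>\sigma$ for $x>x_0$. Choose $\lambda\in(0,1)$ with $\lambda\int_{x_0}^1\mu>\sigma(1-x_0)$, and put
$$q(x,u):=\max\Big\{\int_x^u\mu,\ x-u\Big\}.$$
This is a quasimetric that is convex in $u$, so the problem is convex. For $u>x$,
$$\varphi\big(f(x),f(u)-f(x)\big)+\lambda q(x,u)=-s(x)(u-x)+\lambda\int_x^u\mu .$$
The right side is negative for $u$ close to $x$, since $\lambda\mu(x)<s(x)$. So no $x<1$ is a weak ex ante trap. It is positive for $(x,u)=(x_0,1)$, so $1\notin W_E(x_0)$. Hence (a) fails. □

## 6. Regret in Behavioral Models

In the variational rationality model of [4], the coordinates of $Y$ are amounts of different pains, and $\lambda q(x,u)k$ is the inconvenience of moving. The results above have the following interpretation.

- **When changing preferences force regret.** Suppose that there are only two pains, or that the agent always approves Pareto improvements. By Theorem 4.1, any variation of the preferences then produces a move that is judged differently before and after.

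- **A hidden fourth objective.** With three pains, a regret-free agent acts as if it had a *fixed* ordering cone for four objectives. By (5), the additional objective of a move from $y$ to $v$ is proportional to the signed area of the triangle with vertices $0$, $\pi y$ and $\pi v$. With four or more pains, no family of such area objectives explains all regret-free behavior.

- **Traps despite cycles.** Absence of regret does not prevent an agent from moving in circles, as Example 2.4 shows. Under the assumptions of Theorem 5.2, there is nevertheless a position that is worthwhile to reach in one move and not strictly worthwhile to leave, both ex ante and ex post.
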